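\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\rd}[1]{\langle #1\rangle}
\newcommand{\ind}{\mathbf{1}}

\title{Two-Machine Flow Shop with Arbitrarily Many Non-Availability Intervals:
Optimal Makespan at Speed $1+\varepsilon$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the two-machine flow shop in which both machines have arbitrarily many
fixed non-availability intervals, each either resumable or non-resumable. The
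makespan has no constant-factor approximation unless $\mathrm P=\mathrm{NP}$,
so we allow the algorithm slightly faster machines. Three results are proved.
First, for every fixed $\varepsilon>0$, a polynomial-time algorithm finds a
schedule at speed $1+\varepsilon$ whose makespan is at most the optimum at
speed $1$. The machines may use different job orders; a common order suffices
when all non-resumable intervals lie on one machine. Second, this guarantee
cannot be obtained in time $f(\varepsilon)$ times a fixed polynomial unless
$\mathrm{FPT}=\mathrm W[1]$. Third, with three machines and non-resumable
intervals, no polynomial-time algorithm gives the guarantee at any speed below
$9/8$ unless $\mathrm P=\mathrm{NP}$. Thus an arbitrarily small increase in
speed overcomes any number of interruptions on two machines, and, unless
$\mathrm P=\mathrm{NP}$, it does not do so on three.
\end{abstract}

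\section{Introduction}

A production plan usually has to respect many interruptions. Nights, weekends,
inspections, and earlier reservations give each machine its own calendar, with
working periods of very different lengths. Worst-case results for flow shops,
by contrast, mostly concern a single non-availability interval. In this paper
the whole calendar of each machine is part of the input.

In the two-machine flow shop, job $j$ needs $a_j$ units of processing on $M_1$
and afterwards $b_j$ units on $M_2$. The makespan is to be minimized. Without
interruptions, Johnson's rule solves the problem~\cite{Johnson}. We give each
machine a list of non-overlapping intervals $[s,t]$, $0\le s<t$, in which it
cannot work. An operation that meets a \emph{resumable} interval continues
after it without loss. One that meets a \emph{non-resumable} interval must be
started again. Both kinds may occur in the same instance, and no other
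preemption is allowed. Processing times are positive integers, endpoints are
integers, and all numbers are written in binary. The two machines need not
process the jobs in the same order.

The case of one interval is well understood. Lee proved NP-hardness and gave
the first approximation algorithms~\cite{Lee97,Lee99}. Ng and Kovalyov found a
fully polynomial-time approximation scheme (FPTAS) for a resumable
interval~\cite{NK}. Kubzin, Potts, and Strusevich found a polynomial-time
approximation scheme (PTAS) for the semi-resumable model, in which part of the
interrupted work is lost~\cite{KPS}. A non-resumable interval on $M_1$ admits
an FPTAS~\cite{LuM1}. Our starting point is the paper of Lu, Yuan, Liu, and
Han on a non-resumable interval on $M_2$~\cite{LuM2}. They give a
$10/7$-approximation and a pseudopolynomial algorithm, and they exclude an
FPTAS unless $\mathrm P=\mathrm{NP}$. They close by pointing to further
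intervals, and to non-resumable intervals on both machines, as cases that need
a new decomposition.

Much less is possible with several intervals. Kubiak et al.\ showed that two
intervals already exclude every constant ratio unless
$\mathrm P=\mathrm{NP}$~\cite{Kubiak}. Positive results therefore restrict the
calendar. For instance, if all intervals are resumable and lie on $M_1$, there
are a fast $3/2$-approximation~\cite{KPS} and a PTAS~\cite{Hadda}. Periodic
maintenance of both machines has been approached by integer programming and
local search~\cite{Krimi}.

The reduction in~\cite{LuM2} depends on two capacity constraints being met
exactly, and its gap disappears if the machines run a little faster. This
suggests asking whether all the inapproximability caused by interruptions is of
that kind. At \emph{speed} $\sigma$, an operation with processing time $p$ takes
$p/\sigma$ units of available time, while the intervals stay where they are.
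Let $\OPT$ be the optimal makespan at speed $1$. A \emph{speed-$\sigma$
algorithm} returns a schedule at speed $\sigma$ with makespan at most $\OPT$.
A \emph{speed scheme} is, for every fixed $\varepsilon>0$, a polynomial-time
speed-$(1+\varepsilon)$ algorithm. It is \emph{efficient} if its running time
on input $I$ is $f(\varepsilon)|I|^{O(1)}$ for a computable $f$. This is
resource augmentation in the sense of Kalyanasundaram and Pruhs~\cite{KP}.

For a single machine with non-resumable intervals, a speed scheme follows from
the dual approximation scheme of Hochbaum and Shmoys for bins of different
sizes~\cite{HS}. Their dynamic program visits the bins in order of size. In a
flow shop each job has two sizes and needs two bins in the correct temporal
order, so that approach does not carry over.

\medskip
\noindent\textbf{Our contributions.}
We determine for which numbers of machines a speed scheme exists.

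\begin{enumerate}[leftmargin=2.8em,label=\textbf{(C\arabic*)}]
\item The two-machine flow shop has a speed scheme for arbitrarily many
resumable and non-resumable intervals on both machines
(Theorem~\ref{thm:main}). If the non-resumable intervals all lie on one
machine, the output can be made a permutation schedule. This includes the model
of~\cite{LuM2} with any number of intervals.

\item The two-machine problem with non-resumable intervals on both machines has
no efficient speed scheme unless $\mathrm{FPT}=\mathrm W[1]$
(Theorem~\ref{thm:w1}).

\item The three-machine problem with non-resumable intervals has no
polynomial-time speed-$\sigma$ algorithm for any $\sigma<9/8$ unless
$\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:three}).
\end{enumerate}

Result (C1) can also be read at unit speed. If an interruption planned for time
$s$ may be postponed to $(1+\varepsilon)s$, then makespan
$(1+\varepsilon)\OPT$ is attainable in polynomial time
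(Corollary~\ref{cor:main}).

The algorithm sweeps through time. At any moment, each machine has $O(\log n)$
relevant size classes, so there are $O(\log^2n)$ job types. Exact counts would
need quasi-polynomially many states, and trimming after each step would
accumulate errors. We instead round \emph{cumulative} counts, with a
granularity that depends on how many much larger objects have been placed. The
errors are absorbed by the time saved on those larger objects. The numbers of
possible values then telescope over the size classes. Moreover, a job type
carries information only if its granularities on the two machines are
comparable, and this holds for only logarithmically many types.

Several ingredients are classical. We use geometric time grids~\cite{Afrati},
a shifting argument in the spirit of linear grouping~\cite{FL}, and the idea of
placing rounding errors in larger bins~\cite{Jansen}. Chekuri and Khanna's
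multiple knapsack scheme also encodes logarithmically many classes in
polynomially many guesses~\cite{CK}. Megow and Verschae handle arbitrary
resumable calendars on one machine, for total weighted completion time, by a
different compression of a dynamic program~\cite{MV}. Result (C3) is a short
reduction from interval-restricted assignment, whose inapproximability is due
to Maack and Jansen~\cite{MJ} and to Maack, Pukrop, and Rodriguez
Rasmussen~\cite{MPR}.

\medskip
\noindent\textbf{Organization.}
Section~\ref{sec:prelim} decomposes a schedule into blocks.
Section~\ref{sec:scheme} gives the speed scheme. The two lower bounds are proved
in Sections~\ref{sec:w1} and~\ref{sec:three}. Sections~\ref{sec:discussion}
and~\ref{sec:conclusion} contain open questions and a summary.

\section{Preliminaries and block decomposition}
\label{sec:prelim}

There are $n$ jobs, and $N$ denotes $n+2$ plus the number of intervals. Fix
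$\varepsilon\in(0,1]$. Let $K$ be the least power of two with
$K\ge32/\varepsilon$, and put $\delta=1/K$. Until the final binary search, we
work with a fixed integer deadline $D\ge1$.

A schedule of makespan at most $D$ can be described by \emph{handover times}
$\theta_j\in[0,D]$. Machine $M_1$ processes $j$ within $[0,\theta_j]$, and
$M_2$ processes it within $[\theta_j,D]$. Given these times, the machines are
independent, and the reflection $\tau\mapsto D-\tau$ turns the problem of $M_2$
into a problem of the same form as that of $M_1$. We state definitions and
one-machine lemmas for $M_1$. Their mirror images for $M_2$ are marked by a
prime; at time $\tau$ they concern $[\tau,D]$ instead of $[0,\tau]$.

Delete the interiors of the non-resumable intervals from $[0,D]$. The remaining
components that contain a positive amount of available time are the
\emph{windows}. Discarding lost work, we may assume that every operation lies in
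one window. The \emph{offset} $\ell_W(\tau)$ is the amount of available time in
$W\cap[0,\tau]$. Put
\[
 L_W=\ell_W(D),\qquad
 \lambda(\tau)=\max_W\ell_W(\tau),\qquad
 \Lambda_W=\max\{L_V:V\text{ precedes }W\},
\]
where an empty maximum is $0$. The \emph{length} $L_W$ is a positive integer.
Call $W$ \emph{short} if $L_W\le\delta^2\Lambda_W$ and \emph{long} otherwise.
The first window is long.

\begin{lemma}
\label{lem:edd}
Suppose that each job $j$ is given a window $W(j)$ and a number
$y_j\le\ell_{W(j)}(\theta_j)$. Suppose also that, for every window $W$ and every
$y\ge0$, the jobs with $W(j)=W$ and $y_j\le y$ have total processing time at
most $\sigma y$. Then at speed $\sigma$ every job $j$ can be completed by
$\theta_j$.
\end{lemma}

\begin{proof}
In each window, process the jobs in nondecreasing order of $y_j$ without
leaving available time unused. Job $j$ finishes at offset at most $y_j$.
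\end{proof}

A \emph{size} is a number $p=(1+k/K)2^e$ with integers $e$ and $0\le k<K$. Its
\emph{level} is $\lev(p)=e$. Half of a size is again a size, and the sizes not
exceeding $x$ sum to at most $2Kx$. For $x>0$, let $\rd x$ be the least size
that is at least $x$, so $\rd x\le(1+\delta)x$. The size of job $j$ on $M_1$ is
$\rd{a_j}$, and the \emph{load} of a set of jobs is the sum of their sizes. The
\emph{type} of $j$ is $(\rd{a_j},\rd{b_j})$. We write $n_{ab}$ for the number
of jobs of type $(a,b)$, and consider only types that occur.

The \emph{checkpoints} of $M_1$ are $0$, $D$, the right endpoints of the short
windows, and the first times at which the offset of a long window reaches a
value $(1+\delta^3)^k\ge1/2$ with $k\in\mathbb Z$. Let
\[
 0=\tau_0<\tau_1<\dots<\tau_q=D
\]
be the checkpoints of both machines together. Then $q=O(NK^3\log(2D))$, and the
checkpoints are rationals of encoding length polynomial in $K$ and $\log(2D)$.

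Let $z<\tau$ be checkpoints such that $\tau$ lies in a long window $W$ and
$\ell_W(z)<\ell_W(\tau)$. They define the \emph{piece} $W\cap[z,\tau]$, which
has length $\ell_W(\tau)-\ell_W(z)$ and ends at $\tau$. Here $z$ may precede
$W$. A \emph{cutting} is a sequence of checkpoints $0=z_0<z_1<\dots<z_k$ in
which every two consecutive terms define a piece. Its \emph{blocks} are these
pieces and all short windows. A block $B$ has length $L_B$ and ends at time
$t_B$. Note that $L_B\le\lambda(t_B)$.

The following lemma lets us treat blocks as bins whose contents become
available only when the block ends.

\begin{lemma}
\label{lem:blocks}
Suppose that $M_1$, at speed $1$, completes each job $j$ at time
$\theta_j\le D$. Then there are a cutting and an assignment of the jobs to its
blocks such that
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item $t_B\le\theta_j$ whenever $j$ is assigned to $B$;
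\item every block $B$ has load at most $(1+9\delta)L_B$;
\item every piece $B$ receives a job and satisfies
$L_B\ge\delta^6\lambda(t_B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: short windows.}
For a size $p$, list the short windows $W$ with $\rd{L_W}=p$ in temporal order
as $W_1,W_2,\dots$. Assign the jobs processed in $W_{i+1}$ to the block $W_i$.
Their load is at most $(1+\delta)p\le(1+\delta)^2L_{W_i}$, so (i) and (ii) hold
for short windows. Send the jobs processed in $W_1$ to the first window $V$ of
length $\Lambda_{W_1}$. This window is long and precedes $W_1$, and
$p\le(1+\delta)\delta^2L_V$. Summing over $p$, a long window $V$ receives load
at most
\[
 2K(1+\delta)^2\delta^2L_V\le3\delta L_V .
\]

\smallskip\noindent\emph{Step 2: beginnings of long windows.}
Let $W$ be a long window other than the first, and let $V$ be the last long
window before it. Short windows do not raise the maximum length, so
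$\Lambda_W=\max\{\Lambda_V,L_V\}\le L_V/\delta^2$. Send to $V$ the jobs that
originally finish in $W$ at offset at most $\delta^3\Lambda_W$. Their load is
at most $2\delta L_V$.

Now consider the jobs in a long window $W$. Let $y_j$ be the original
completion offset if $j$ has not moved, and let $y_j=L_W$ if $j$ was sent to
$W$. Then
\begin{equation}
 \max\{1,\delta^3\Lambda_W\}\le y_j\le\ell_W(\theta_j),
 \label{eq:offsets}
\end{equation}
and, for every $y$, the jobs with $y_j\le y$ have load at most $(1+6\delta)y$.

\smallskip\noindent\emph{Step 3: cutting a long window.}
Put $o_m=(1+\delta)^m$. Group $m$ consists of the jobs of $W$ with
$o_m\le y_j<o_{m+1}$. Let $A_m$ be its load. The groups up to $m$ have total
load at most $(1+6\delta)o_{m+1}\le(1+8\delta)o_m$. Hence, for a nonempty group,
\[
 g_m:=\frac{\sum_{k\le m}A_k+\delta o_m}{1+9\delta}
 \quad\text{satisfies}\quad \frac34\le g_m\le o_m .
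\]
Let $\gamma_m$ be the largest power of $1+\delta^3$ not exceeding $g_m$. Then
$\gamma_m\ge1/2$ and $\gamma_m\ge g_m-\delta^3o_m$. For each nonempty group,
cut at the first time at which $W$ reaches offset $\gamma_m$, and assign the
group to the piece $B$ ending there. This piece starts at offset $0$ or at an
offset $\gamma_k\le g_k$ with $k<m$. Since $\delta\le1/32$,
\[
 L_B\ge\frac{A_m+\delta(o_m-o_{m-1})}{1+9\delta}-\delta^3o_m
 \ge\frac{A_m}{1+9\delta}+\frac{\delta^2o_m}{2}.
\]
In particular, the cuts are increasing and (ii) holds. Property (i) follows
from $\gamma_m\le o_m\le y_j$ and~\eqref{eq:offsets}. Finally,
\eqref{eq:offsets} gives
$\lambda(t_B)=\max\{\Lambda_W,\gamma_m\}\le2o_m/\delta^3$. Thus
$L_B\ge\delta^5\lambda(t_B)/4$, which implies (iii).
\end{proof}

\section{A speed scheme for two machines}
\label{sec:scheme}

\subsection{The algorithm}

The algorithm searches for a path in a layered graph. A node records the
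capacity of $M_1$ in the past, the capacity of $M_2$ in the future, and the
number of jobs of each type that have been handed over.

\paragraph{Slots and rules.}
Capacity is represented by \emph{slots}, each of which has a size. A block $B$
provides one slot of size
\begin{equation}
 p_B=\rd{(1+14\delta)L_B}\le(1+16\delta)L_B\le2\lambda(t_B).
 \label{eq:slot}
\end{equation}
A \emph{rule} with \emph{source} $p$ replaces one slot of size $p$ by smaller
slots, its \emph{outputs}. Define $h$ by $2^h=2K^2$. There is one
\emph{splitting rule} for every multiset of sizes, possibly empty, that are
smaller than $p$, have level at least $\lev(p)-h$, and sum to at most $p$. In
addition, the \emph{halving rule} has two outputs of size $p/2$. We regard it as
distinct from the splitting rule with the same outputs.

The number $R=(2^{h+1}+1)^{(h+1)K}+1$ bounds both the number of rules with a
given source and the number of outputs of a rule. Let $c$ be the least positive
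integer such that
\begin{equation}
 2^c\ge\max\{4K^6,\ 6K^2\Delta\},\qquad\text{where }\Delta=R+cK+3.
 \label{eq:constants}
\end{equation}
Both $c$ and $\log R$ are $O(K\log^2K)$.

\paragraph{States.}
Level $e$ is \emph{active} at time $\tau$ if $e\ge0$ and
$2^{e+1}>\delta\lambda(\tau)/n$. A size is active if its level is, and a rule
is active if its source is. If a level is active at $\tau$, then it and all
higher levels are active throughout $[0,\tau]$.

A \emph{state} of $M_1$ at $\tau_i$ is a triple $(z,u,r)$. The checkpoint
$z\le\tau_i$ is the last cut. For each active size $p$, the integer $u_p\ge0$
is a lower bound on the number of pieces so far with slot size $p$. For each
active rule $\rho$, the integer $r_\rho\ge0$ counts its applications so far.
Counters whose size or source exceeds $2\lambda(\tau_i)$ must be zero. The
\emph{supply} of an active size $p$ is
\begin{equation}
 F_p=w_p(\tau_i)+u_p+\sum_\rho\operatorname{out}_\rho(p)\,r_\rho
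 -\sum_{\rho\text{ with source }p}r_\rho .
 \label{eq:supply}
\end{equation}
Here $w_p(\tau_i)$ is the number of short windows with slot size $p$ that end
by $\tau_i$, and $\operatorname{out}_\rho(p)$ is the number of outputs of
$\rho$ of size $p$.

A step from $(z,u,r)$ at $\tau_{i-1}$ to $(\hat z,\hat u,\hat r)$ at $\tau_i$
is \emph{legal} if, on the sizes and rules active at $\tau_i$, we have
$\hat r\ge r$ and one of the following holds:
\begin{itemize}[nosep]
\item $\hat z=z$ and $\hat u\le u$;
\item $\hat z=\tau_i$, the checkpoints $z,\tau_i$ define a piece $B$, and
$\hat u_p\le u_p+\ind[p=p_B]$ for all $p$.
\end{itemize}

\paragraph{The graph.}
For $0\le i<q$, a \emph{node} of layer $i$ consists of a state of $M_1$ at
$\tau_i$, a state of $M_2$ at $\tau_{i+1}$, and integers
$0\le x_{ab}\le n_{ab}$, such that
\begin{equation}
 \sum_b x_{ab}\le F_a,
 \qquad
 \sum_a(n_{ab}-x_{ab})\le F'_b .
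 \label{eq:node}
\end{equation}
The first inequality is required for every size $a$ active on $M_1$ and the
second for every size $b$ active on $M_2$, whether or not a job has that size.
An arc joins a node of layer $i-1$ to one of layer $i$ if no $x_{ab}$
decreases, the step of $M_1$ from $\tau_{i-1}$ to $\tau_i$ is legal, and the
mirrored step of $M_2$ from $\tau_{i+1}$ to $\tau_i$ is legal. A \emph{full
path} contains a node of every layer.

\paragraph{Compact nodes.}
Only a polynomial number of nodes will be generated. Let $e_0$ be the lowest
level active at $\tau$. A \emph{profile} at $\tau$ is a nonincreasing sequence
$(P_e)_{e\ge e_0-c}$ with values in $\{0,1,2,4,8,\dots\}$ such that
\begin{equation}
 2P_{e+2}\le P_e\le8KN^2,
 \qquad
 P_e=0\ \text{ if }2^{e+c}>2\lambda(\tau).
 \label{eq:profile}
\end{equation}
Put $\bar P_e=\max\{P_e,1\}$; this is the granularity used on level $e$. Write
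$H_p$ for the counter of the halving rule with source $p$. A state is
\emph{compact for $P$} if, for every active size $p$, with $e=\lev(p)$,
\begin{enumerate}[label=(S\arabic*),leftmargin=3em,nosep]
\item $u_p$ and the counters of all rules with source $p$ are multiples of
$\bar P_e$;
\item $u_p$ and the counters of the splitting rules with source $p$ are at most
$2\bar P_{e-c}$;
\item $|H_p-2H_{2p}|\le5\Delta\bar P_{e-c}$.
\end{enumerate}

\smallskip
A node is \emph{compact} if its states are compact for some profiles $P$ on
$M_1$ and $Q$ on $M_2$, and if every type $(a,b)$, with $e=\lev(a)$ and
$f=\lev(b)$, satisfies the following conditions.
\begin{enumerate}[label=(X\arabic*),leftmargin=3em,nosep]
\item If $e$ is inactive on $M_1$, then $x_{ab}=n_{ab}$. If $e$ is active and
$f$ is inactive on $M_2$, then $x_{ab}=0$.
\item If both are active, let $v=\max\{P_e,Q_f,1\}$. If $v>P_{e-c}$, then
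$x_{ab}=0$. If $Q_{f-c}<v\le P_{e-c}$, then $x_{ab}=n_{ab}$.
\item In the remaining case the type is \emph{open}. If $P_e<Q_f$, then $v$
divides $x_{ab}$ and $n_{ab}-x_{ab}\le3Q_{f-c}$. If $P_e\ge Q_f$, then $v$
divides $n_{ab}-x_{ab}$ and $x_{ab}\le3P_{e-c}$.
\end{enumerate}

\begin{algorithm}[ht]
\caption{Speed scheme}
\label{alg:scheme}
\begin{algorithmic}[1]
\State Let $t_{\max}$ be the last endpoint of an interval, or $0$ if there is none.
\State Set $D^-=0$ and $D^+=t_{\max}+\sum_j(a_j+b_j)$.
\State Store the schedule that runs the jobs one at a time from $t_{\max}$ on.
\While{$D^+-D^->1$}
  \State Set $D=\lfloor(D^-+D^+)/2\rfloor$ and build the graph of compact nodes.
  \If{it has a full path}
    \State Store the schedule of Lemma~\ref{lem:sound} and set $D^+=D$.
  \Else
    \State Set $D^-=D$.
  \EndIf
\EndWhile
\State \Return the schedule stored last.
\end{algorithmic}
\end{algorithm}

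\subsection{From a path to a schedule}

\begin{lemma}
\label{lem:sound}
A full path yields a schedule at speed $1+\varepsilon$ with makespan at most
$D$.
\end{lemma}

\begin{proof}
At time $0$, every job size is active on $M_1$ and every supply is zero. Hence
$x=0$ in layer $0$. Symmetrically, $x_{ab}=n_{ab}$ in layer $q-1$. Whenever
$x_{ab}$ increases between layers $i-1$ and $i$, give that many new jobs of
type $(a,b)$ the handover time $\theta_j=\tau_i$. These jobs are counted in the
first inequality of~\eqref{eq:node} in layer $i$, and in the second in layer
$i-1$. Both inequalities refer to states at $\tau_i$. By symmetry, it suffices
to show that $M_1$ can complete each job by its handover time.

Follow the path and maintain a pool of slots. At $\tau_i$, add the slots of the
blocks ending at that time. Then visit the active sizes $p$ in decreasing
order. Apply each rule with source $p$ as many times as its counter has
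increased, and give a slot of size $p$ to every job of size $p$ with
$\theta_j=\tau_i$.

The pool does not run out. Size $p$ and all larger sizes have been active at
all earlier times. Thus the number of slots of size $p$ created so far is at
least the sum of the first three terms of~\eqref{eq:supply}. The number
requested so far is the last sum in~\eqref{eq:supply} plus $\sum_bx_{pb}$, and
\eqref{eq:node} says that this is no larger.

Rules do not increase total size. The jobs whose slots descend from a block $B$
therefore have load at most $p_B\le(1+16\delta)L_B$. Assign them to the window
$W$ containing $B$, with $y_j=\ell_W(t_B)$. The blocks do not overlap, so in
each window such jobs with $y_j\le y$ have load at most $(1+16\delta)y$.

A job without a slot has an inactive size at $\theta_j$, whence
$a_j\le\delta\lambda(\theta_j)/n$. Assign it to a window attaining
$\lambda(\theta_j)$, with $y_j=\lambda(\theta_j)$. Such jobs with $y_j\le y$ add
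at most $\delta y$. Lemma~\ref{lem:edd} applies because
$17\delta\le\varepsilon$.
\end{proof}

\subsection{Spare slots and rounded states}

In this subsection and the next, assume that $\OPT\le D$. Apply
Lemma~\ref{lem:blocks} and its mirror image to an optimal schedule, and fix the
resulting blocks and assignments. We first show that rules can describe the
contents of a block.

\begin{lemma}
\label{lem:pack}
Consider finitely many items whose sizes sum to at most $(1-\delta)p$. One
splitting rule, followed by halvings, turns a slot of size $p$ into one slot of
the correct size for each item and at most one further slot of each size.
\end{lemma}

\begin{proof}
Let $e=\lev(p)-h$. The splitting rule has one output for each item of level at
least $e$. Every other item has size $p_0/2^k$ for a unique size $p_0$ of level
$e$ and some $k\ge1$. Fix $p_0$. For $y\in\{p_0,p_0/2,\dots\}$, let $V(y)$ be
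the total size of the items of sizes $y/2,y/4,\dots$. Add
$\lceil V(p_0)/p_0\rceil$ outputs of size $p_0$. Over all $p_0$, rounding up
costs at most $K2^{e+1}\le\delta p$, so this is a valid splitting rule.

Starting with $y=p_0$, halve $\lceil V(y)/y\rceil$ slots of size $y$. This
gives $\lceil2V(y)/y\rceil$ slots of size $y/2$, or one more. The number
$\lceil2V(y)/y\rceil$ equals the number of items of size $y/2$ plus
$\lceil V(y/2)/(y/2)\rceil$. Serve those items and continue with $y/2$.
\end{proof}

The slot of each block and each job are called \emph{donors}. There are at most
$2N$ donors, all of nonnegative level. A donor of level $f$ adds dummy items to
its own block: for every $d\ge0$ with $f-c-d\ge0$, it adds
$\Delta2^{\lfloor d/2\rfloor}$ dummies of each size of level $f-c-d$.
By~\eqref{eq:constants}, their total size is at most
\[
 \sum_{d\ge0}K\Delta\,2^{\lfloor d/2\rfloor}2^{f-c-d+1}
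 =6K\Delta\,2^{f-c}\le\delta2^f .
\]
The jobs of a block $B$ have load at most
$(1+9\delta)L_B\le(1-3\delta)p_B$, and its dummies have total size at most
$2\delta p_B$. Apply Lemma~\ref{lem:pack} to the jobs and dummies of every
block.

Let $m_f(\tau)$ be the number of donors of level $f$ in the blocks ending by
$\tau$. For every integer $e$, define
\begin{equation}
 \pi_e(\tau)=\sum_{f\ge e+c}m_f(\tau)\,2^{\lfloor(f-c-e)/2\rfloor}.
 \label{eq:pi}
\end{equation}
These blocks contain exactly $\Delta\pi_e(\tau)$ dummies of each size of level
$e\ge0$. The integer $\pi_e(\tau)$ is nondecreasing in $\tau$ and nonincreasing
in $e$. Omitting the argument $\tau$, we also have
\begin{equation}
 \pi_e\ge2\pi_{e+2},
 \qquad
 \sum_{f\ge e}m_f\le\pi_{e-c}.
 \label{eq:pi-facts}
\end{equation}
Let $P_e$ be the largest power of two not exceeding $\pi_e$, with $P_e=0$ if
$\pi_e=0$. Then $P_e\le\pi_e\le2P_e$, and every power of two that is at least
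$1$ and exceeds $P_e$ also exceeds $\pi_e$.

The sequence $P$ is a profile at $\tau$. Indeed, by~\eqref{eq:slot}, a donor
counted at $\tau$ has level $f$ with $2^f\le2\lambda(\tau)$. This gives the
zeros required in~\eqref{eq:profile}. It also gives $2^{f-e_0}\le4Kn$, so
$\pi_e\le2N\cdot4Kn\le8KN^2$ for $e\ge e_0-c$.

Write $\lfloor y\rfloor_v$ and $\lceil y\rceil_v$ for $y$ rounded down and up
to a multiple of $v$. As $v$ increases through the powers of two, the first
quantity cannot increase and the second cannot decrease.

\begin{lemma}
\label{lem:states}
There are states of $M_1$ at $\tau_0,\dots,\tau_q$, joined by legal steps, such
that the state at $\tau_i$ is compact for $P(\tau_i)$ and satisfies
\begin{equation}
 F_p\ge\nu_p+(cK+2)\pi_{\lev(p)}
 \label{eq:surplus}
\end{equation}
for every active size $p$. Here $\nu_p$ is the number of jobs of size $p$ in
the blocks ending by $\tau_i$.
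\end{lemma}

\begin{proof}
Let $z$ be the last cut up to $\tau_i$. Among the blocks ending by $\tau_i$,
let $u_p^*$ be the number of pieces with slot size $p$, and let $r_\rho^*$ be
the number of applications of $\rho$. For an active size $p$ of level $e$ and a
rule $\rho$ with source $p$, set
\[
 u_p=\lfloor u_p^*\rfloor_{\bar P_e},
 \qquad
 r_\rho=\lceil r_\rho^*\rceil_{\bar P_e}.
\]
These counters vanish for $p>2\lambda(\tau_i)$.

\smallskip\noindent\emph{Legality.}
Both $r_\rho^*$ and $\bar P_e$ are nondecreasing in time, and hence so is
$r_\rho$. If $u_p^*$ does not change, then $u_p$ does not increase. Suppose
that a piece with slot size $p$ ends at $\tau_i$. By
Lemma~\ref{lem:blocks}(iii), every donor counted at $\tau_i$ has size at most
$2\lambda(\tau_i)\le2K^6p<2^{e+c}$. Thus $\pi_e=0$ up to time $\tau_i$. The
counter $u_p$ is then exact and increases by one.

\smallskip\noindent\emph{Supply.}
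With the starred counters, \eqref{eq:supply} counts the slots of size $p$ left
after all rules have been applied. This number is at least
$\nu_p+\Delta\pi_e$. Rounding does not reduce production by rules. It changes
$u_p^*$, and each of the at most $R$ counters with source $p$, by at most
$\bar P_e-1\le\pi_e$. Since $\Delta-R-1=cK+2$, inequality~\eqref{eq:surplus}
follows.

\smallskip\noindent\emph{Compactness.}
Condition (S1) holds by construction. Splitting rules are applied only to the
slots of blocks. Hence the starred counters in (S2) are at most
$m_e\le\pi_{e-c}\le2\bar P_{e-c}$. The last number is a multiple of $\bar P_e$,
so the bound survives rounding.

For (S3), count the slots of size $p$ that are outputs of rules. Halvings
create $2H_{2p}^*$ of them and splittings create at most $R\pi_{e-c}$. Of these
slots, $H_p^*$ are halved. The others hold a job, hold a dummy, or are unused.
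By~\eqref{eq:pi-facts} and Lemma~\ref{lem:pack}, the three kinds number at most
$\pi_{e-c}$, $\Delta\pi_{e-c}$, and $\pi_{e-c}$, respectively. Therefore
\[
 |H_p^*-2H_{2p}^*|\le2\Delta\pi_{e-c}\le4\Delta\bar P_{e-c}.
\]
Rounding changes the difference by at most $2\bar P_e$, which proves (S3).
\end{proof}

\subsection{Rounding the handovers}

Handing a job over too early burdens $M_1$, and handing it over too late
burdens $M_2$. For each type, we charge the rounding error to the machine with
the coarser granularity.

\begin{lemma}
\label{lem:complete}
If $\OPT\le D$, there is a full path consisting of compact nodes.
\end{lemma}

\begin{proof}
In layer $i$, use the states of Lemma~\ref{lem:states} for $M_1$ at $\tau_i$
and for $M_2$ at $\tau_{i+1}$. Denote their profiles by $P$ and $Q$. Let $X_i$
be the set of jobs whose block on $M_1$ ends by $\tau_i$, and let $x_{ab}^*$
count the jobs of type $(a,b)$ in $X_i$.

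If $j\notin X_i$, its block on $M_1$ ends at or after $\tau_{i+1}$. By
Lemma~\ref{lem:blocks}(i) on both machines, its block on $M_2$ begins no earlier
than that. Thus every job outside $X_i$ is counted on $M_2$ at $\tau_{i+1}$.
With $e=\lev(a)$ and $f=\lev(b)$, we obtain
\begin{equation}
 \sum_bx_{ab}^*=\nu_a\le\pi_{e-c},
 \qquad
 \sum_a(n_{ab}-x_{ab}^*)\le\nu'_b\le\pi'_{f-c}.
 \label{eq:true-counts}
\end{equation}

Let $P_e^\infty=P_e$ if $e$ is active and $P_e^\infty=\infty$ otherwise. Define
$Q_f^\infty$ in the same way, and put $\lfloor y\rfloor_\infty=0$. With
$v=\max\{P_e^\infty,Q_f^\infty,1\}$, set
\begin{equation}
 x_{ab}=
 \begin{cases}
  \lfloor x_{ab}^*\rfloor_v, & P_e^\infty<Q_f^\infty\quad\text{(first phase)},\\[1mm]
  n_{ab}-\lfloor n_{ab}-x_{ab}^*\rfloor_v,
   & P_e^\infty\ge Q_f^\infty\quad\text{(second phase)}.
 \end{cases}
 \label{eq:round-x}
\end{equation}

\smallskip\noindent\emph{Monotonicity.}
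As $i$ grows, $x_{ab}^*$ and $P_e^\infty$ do not decrease, and $Q_f^\infty$
does not increase. A type can therefore change phase only from the first to the
second. In the first phase $v$ does not increase, and in the second it does not
decrease. In both phases $x_{ab}$ is nondecreasing. It also does not decrease
at the change, because $x_{ab}\le x_{ab}^*$ in the first phase and
$x_{ab}\ge x_{ab}^*$ in the second.

\smallskip\noindent\emph{The node inequalities.}
Fix an active size $a$ of level $e$. The inequality $x_{ab}>x_{ab}^*$ is
possible only if $f$ is active and $Q_f\le P_e=v$. In that case
\[
 x_{ab}-x_{ab}^*\le\min\{P_e,\ n_{ab}-x_{ab}^*\}.
\]
Let $f_0$ be the lowest level active on $M_2$ with $Q_{f_0}\le P_e$. At most
$cK$ sizes $b$ have $f_0\le f<f_0+c$, and each contributes at most $P_e$. The
sizes with $f\ge f_0+c$ together contribute at most the number of jobs outside
$X_i$ on those levels. By~\eqref{eq:pi-facts}, this number is at most
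$\pi'_{f_0}\le2Q_{f_0}\le2P_e$. Using~\eqref{eq:surplus}, we conclude that
\[
 \sum_bx_{ab}\le\nu_a+(cK+2)\pi_e\le F_a .
\]
For an active size $b$, the inequality $x_{ab}<x_{ab}^*$ is possible only if $e$
is active and $P_e<Q_f=v$. The difference is then at most
$\min\{Q_f,x_{ab}^*\}$. The same argument with the machines exchanged gives the
second inequality of~\eqref{eq:node}.

\smallskip\noindent\emph{Compactness.}
Condition (X1) is immediate from~\eqref{eq:round-x}. Suppose both levels are
active. If $v>P_{e-c}$, then $x_{ab}^*<v$ by~\eqref{eq:true-counts}. In the
first phase this gives $x_{ab}=0$. In the second, $v=\bar P_e>P_{e-c}\ge P_e$
forces $v=1$, so $x_{ab}=x_{ab}^*=0$. If $v>Q_{f-c}$, then $v\ne Q_f$, and the
type is in the second phase. Also $n_{ab}-x_{ab}^*<v$, so $x_{ab}=n_{ab}$. This
proves (X2).

For an open type, the divisibility in (X3) holds by construction. The bounds
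follow from~\eqref{eq:true-counts} and
$|x_{ab}-x_{ab}^*|<v\le\min\{P_{e-c},Q_{f-c}\}$.
\end{proof}

\subsection{Guarantee and running time}

\begin{lemma}
\label{lem:count}
There is a function $g_0(\varepsilon)=2^{O(K\log^2K)}$ such that each layer has
at most $(q+1)^2N^{g_0(\varepsilon)}$ compact nodes, all with counters at most
$N^{g_0(\varepsilon)}$. They can be listed in time polynomial in this bound and
the input length.
\end{lemma}

\begin{proof}
Let $E$ be the set of levels $e$ active on $M_1$ with
$2^e\le2\lambda(\tau_i)$. It consists of at most $\log_2(Kn)+3$ consecutive
integers, and all counters on other levels are zero. An entry $P_{e-c}$ can be
nonzero only for $e\in E$. A profile is thus determined by a monotone sequence
of $|E|$ terms chosen from $O(\log(KN))$ values. There are $(KN)^{O(1)}$ such
sequences. Fix the profiles $P,Q$ and the last cuts on both machines.

Put $\kappa_e=\bar P_{e-c}/\bar P_e\ge1$. The product of these ratios
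telescopes:
\begin{equation}
 \prod_{e\in E}\kappa_e\le(8KN^2)^c .
 \label{eq:telescope}
\end{equation}
Choose the counters from the highest level downwards. Level $e$ has at most
$K(R+1)$ counters. By (S1) and (S2), each counter other than a halving counter
has at most $3\kappa_e$ values. By (S1) and (S3), once $H_{2p}$ is known, $H_p$
has at most $11\Delta\kappa_e$ values.

The profiles determine $x_{ab}$ unless $(a,b)$ is open. An open type satisfies
\[
 P_e\le v\le P_{e-c},\qquad Q_f\le v\le Q_{f-c},
\]
so $e\in E$ and $f\in E'$. For a given $v\ge1$, at most $c+2$ levels $f$
satisfy the second pair of inequalities. Indeed, if both $f$ and
$\hat f\ge f+c+2$ did, then
$v\ge Q_f\ge2Q_{f+2}\ge2Q_{\hat f-c}\ge2v$.

Charge an open type with $P_e\ge Q_f$ to level $e$ of $M_1$. For such a type
$v=\bar P_e$, so at most $(c+2)K^2$ types are charged to $e$. By (X3), each has
at most $4\kappa_e$ values of $x_{ab}$. Symmetrically, charge an open type with
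$P_e<Q_f$ to level $f$ of $M_2$. The number of choices attributed to $M_1$ is
at most
\[
 \prod_{e\in E}(11\Delta\kappa_e)^{K(R+1)+(c+2)K^2}
 \le N^{R\,K^{O(1)}},
\]
by~\eqref{eq:telescope} and the bound on $|E|$. The same holds for $M_2$.
Enumerating these choices and testing~\eqref{eq:node} lists the compact nodes.
Finally, (S2) and (S3) bound every counter by $2^{|E|}\cdot40\Delta KN^2$.
\end{proof}

\begin{theorem}
\label{thm:main}
Let $I$ be a two-machine flow-shop instance with any number of resumable and
non-resumable intervals on each machine, and let $\varepsilon\in(0,1]$.
Algorithm~\ref{alg:scheme} returns a schedule at speed $1+\varepsilon$, possibly
with different job orders on the two machines, whose makespan is at most
$\OPT$. It runs in time $N^{g(\varepsilon)}|I|^{O(1)}$, where
$g(\varepsilon)=2^{O(\varepsilon^{-1}\log^2(2/\varepsilon))}$.
\end{theorem}

\begin{proof}
For fixed job orders, starting every operation as early as possible gives
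integral completion times at speed $1$. Hence $\OPT$ is a positive integer.
By Lemma~\ref{lem:sound}, the stored schedule always has makespan at most
$D^+$. By Lemma~\ref{lem:complete}, we always have $D^-<\OPT$. At termination,
$D^+=D^-+1\le\OPT$.

There are $O(|I|)$ iterations. In each, Lemma~\ref{lem:count} lists the nodes
of the $q$ layers, and the arcs are found by testing pairs of nodes. The bound
on the counters also bounds the number of rule applications in
Lemma~\ref{lem:sound}. This gives the stated running time.
\end{proof}

\begin{corollary}
\label{cor:main}
The following can be computed within the time bound of Theorem~\ref{thm:main}.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item If one machine has no non-resumable interval, a permutation schedule at
speed $1+\varepsilon$ with makespan at most $\OPT$.
\item A schedule at speed $1$ with makespan at most $(1+\varepsilon)\OPT$ for
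the calendar in which each interval $[s,t]$ is replaced by
$[(1+\varepsilon)s,(1+\varepsilon)t]$. Here $\OPT$ refers to the original
calendar.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), assume by symmetry that $M_1$ has a single window $W$. Let $\theta_j$
be the start of $j$ on $M_2$ in the computed schedule, and put
$y_j=\ell_W(\theta_j)$. That schedule shows that the hypothesis of
Lemma~\ref{lem:edd} holds. The proof of the lemma lets $M_1$ process the jobs
in increasing order of $\theta_j$. For (b), multiply all times in the computed
schedule by $1+\varepsilon$.
\end{proof}

\section{No efficient scheme unless
\texorpdfstring{$\mathrm{FPT}=\mathrm W[1]$}{FPT=W[1]}}
\label{sec:w1}

If all windows have bounded integer length, a small enough increase in speed
lets no additional work fit into any of them. We use this to show that the
exponent in Theorem~\ref{thm:main} must depend on $\varepsilon$.

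The reduction starts from \textsc{Multicolored Clique}. Its input is a graph
with vertex classes $V_1,\dots,V_k$, $k\ge2$, and the question is whether some
clique meets every class. The problem is $\mathrm W[1]$-hard with parameter
$k$~\cite{FHRV}.

\subsection{Encoding a clique by supplies and demands}

An instance of the auxiliary problem \textsc{Stock} has $d$ kinds of tokens and
a sequence of \emph{supply steps} and \emph{demand steps}. Each step has a
nonempty list of \emph{options}, and an option is a set of at most three kinds.
One option is chosen at each step. One token of each kind in it is added to the
stock at a supply step, or removed at a demand step. The stock starts empty.
The question is whether the options can be chosen so that no kind ever has
negative stock.

\begin{lemma}
\label{lem:stock}
\textnormal{\textsc{Multicolored Clique}} reduces in polynomial time to
\textnormal{\textsc{Stock}} with $d=2k(k-1)+9$.
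\end{lemma}

\begin{proof}
Number the vertices in each class by distinct elements of $\{0,\dots,m\}$,
where $m\ge1$. Introduce kinds $\alpha_{ij},\beta_{ij}$ for all ordered pairs
$i\ne j$. To a vertex $v\in V_i$, and to an edge between $u\in V_i$ and
$w\in V_j$, attach the respective \emph{bundles} of tokens
\[
 \sum_{j\ne i}\bigl(v\alpha_{ij}+(m-v)\beta_{ij}\bigr),
 \qquad
 (m-u)\alpha_{ij}+u\beta_{ij}+(m-w)\alpha_{ji}+w\beta_{ji}.
\]
The vertex bundles of one class form a \emph{family}, and so do the edge
bundles between two classes.

Suppose that at most one bundle is taken from each family. To collect $m$ tokens
of both $\alpha_{ij}$ and $\beta_{ij}$, we must take a vertex $v\in V_i$ and an
edge between $V_i$ and $V_j$. Its endpoint $u\in V_i$ must satisfy
$v+m-u\ge m$ and $m-v+u\ge m$, that is, $u=v$. Hence $m$ tokens of every kind
$\alpha_{ij},\beta_{ij}$ can be collected exactly when the required clique
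exists.

It remains to enforce the choice of at most one bundle per family. List all
tokens, bundle by bundle and family by family. Each position $i$ of the list
receives a label $\xi_i\in\{-,0,+\}$, meaning before, inside, or after the
chosen bundle. Within a bundle, consecutive labels must be equal. Between two
bundles of one family, the allowed pairs are $(-,-)$, $(-,0)$, $(0,+)$, and
$(+,+)$. Between families, all pairs are allowed. The positions labeled $0$
then form at most one bundle of each family, and every such choice arises.

Add nine control kinds $\mu_\xi$, $\eta_{\xi,0}$, and $\eta_{\xi,1}$. Position
$i$ has a supply step with one option for each label $\xi$. The option contains
$\eta_{\xi,\,i\bmod2}$, also $\mu_\xi$ if $i>1$, and also the token at position
$i$ if $\xi=0$. For $i>1$, this step is followed by a demand step with the
option $\{\eta_{\zeta,\,(i-1)\bmod2},\mu_\xi\}$ for each allowed pair
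$(\zeta,\xi)$. By induction, the control tokens in stock just before that demand
step are
\[
 \eta_{\xi_{i-1},\,(i-1)\bmod2},\qquad \mu_{\xi_i},\qquad
 \eta_{\xi_i,\,i\bmod2}.
\]
The step can thus be served exactly when $(\xi_{i-1},\xi_i)$ is allowed, and
it leaves only the last of these tokens. End the sequence with $m$ single-token
demand steps for each $\alpha_{ij}$ and each $\beta_{ij}$.
\end{proof}

\subsection{Token jobs, fillers, and windows}

Take an instance of \textsc{Stock}. Put $\Omega=4^{d+1}$ and give kind
$t\in\{1,\dots,d\}$ the weight $\omega_t=\Omega+4^t$. Every option $O$ has
weight $\omega(O)<4\Omega$, and no other multiset of tokens has that weight. To
see this, note that $r\le3$ tokens have weight in $[r\Omega,(r+1)\Omega)$,
while more tokens weigh at least $4\Omega$. The weight therefore determines
$r$, and the base-$4$ digits of the remainder determine the kinds.

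Add \emph{padding} steps, each with a single one-token option, until each kind
$t$ occurs equally often in the options of supply steps and of demand steps.
Call this number $n_t$. The padding steps are used only in the construction
below and are not part of the \textsc{Stock} sequence. Number the distinct
option lists $1,\dots,G$, where $G\le2^{2^d}$, and put $C_g=4\Omega(G+g)$ for
$0\le g\le G$.

Create $n_t$ \emph{token jobs} with processing times $(\omega_t,\omega_t)$.
Supply steps belong to $M_1$ and demand steps to $M_2$. For each step, with
list $g$, and each of its options $O$, create
\begin{itemize}[nosep]
\item a \emph{filler job} with processing time $C_g-\omega(O)$ on the machine
of the step and $1$ on the other machine;
\item a window of length $C_g$ on the machine of the step and a window of
length $1$ on the other machine.
\end{itemize}
For each original step, declare one of its windows of length $C_g$ to be
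\emph{main}. All other windows of length greater than $1$ are \emph{spare}.

Place all windows on a common time axis, separated by unit gaps, in this order:
the unit windows of $M_1$, the main windows in the order of their steps, the
spare windows of $M_1$, and the spare and unit windows of $M_2$. Let $D$ be the
end of the last window. Within $[0,D+1]$, each machine is unavailable outside
its windows, and all intervals are non-resumable. On each machine, the total
processing time equals the total length of these windows.

\begin{lemma}
\label{lem:gap}
If the \textnormal{\textsc{Stock}} instance is solvable, then $\OPT\le D$. If it
is not, no schedule at speed $1+1/(C_G+1)$ has makespan at most $D$.
\end{lemma}

\begin{proof}
Given a solution, reserve each main window for the chosen option and its
filler. Reserve the spare windows for the remaining options and their fillers.
Put the unit operations in the unit windows. For each kind $t$, give the $i$th
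token job the $i$th place reserved for $t$ on each machine. If its place on
$M_2$ is in a main window, its place on $M_1$ is earlier because the stock is
never negative. Otherwise its place on $M_2$ follows all windows of $M_1$. The
position of the unit windows makes the fillers feasible as well.

Conversely, consider a schedule at the stated speed with makespan at most $D$.
A window of length $L\le C_G$ holds integral total processing time less than
$L+1$, and hence at most $L$. Equality of the totals forces every window to
hold exactly $L$. The unit windows therefore take all unit operations.

The non-unit operation of a filler for list $g$ is longer than
$C_{g-1}\ge C_G/2$. No window holds two such operations, and this one fits only
in windows of length at least $C_g$. On each machine, list $g$ has as many
fillers as windows. By downward induction on $g$, every window of length $C_g$
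holds one filler for list $g$. If that filler belongs to option $O$, the rest of
the window holds token jobs of total weight $\omega(O)$, and these form exactly
$O$.

The main windows thus choose an option for every original step. A token job in
a main window of $M_2$ has its first operation in an earlier window of $M_1$,
which must be main. So the stock is never negative.
\end{proof}

\begin{theorem}
\label{thm:w1}
Unless $\mathrm{FPT}=\mathrm W[1]$, the two-machine flow shop with arbitrarily
many non-resumable intervals on both machines has no efficient speed scheme.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:stock} and the construction above; both take polynomial
time. The number $C_G$ is bounded by a computable function of $k$. Run the
scheme with $\varepsilon=1/(C_G+1)$. By Lemma~\ref{lem:gap}, its makespan is at
most $D$ exactly when the clique exists. An efficient scheme would make this a
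fixed-parameter algorithm for \textsc{Multicolored Clique}.
\end{proof}

\section{No scheme for three machines unless
\texorpdfstring{$\mathrm P=\mathrm{NP}$}{P=NP}}
\label{sec:three}

In \emph{restricted assignment with interval restrictions}, there are
processors $1,\dots,m$ and $n$ jobs. Job $j$ has a positive integer size $p_j$
and must be assigned to a processor in $\{l_j,\dots,r_j\}$. The maximum total
size on a processor is to be minimized. Maack, Pukrop, and Rodriguez Rasmussen
proved that no polynomial-time algorithm has ratio below $9/8$ unless
$\mathrm P=\mathrm{NP}$~\cite{MPR}. The first and last machines of a
three-machine flow shop can enforce the two ends of each restriction.

\begin{theorem}
\label{thm:three}
Let $1\le\sigma<9/8$. Unless $\mathrm P=\mathrm{NP}$, the three-machine flow
shop with arbitrarily many non-resumable intervals has no polynomial-time
speed-$\sigma$ algorithm.
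\end{theorem}

\begin{proof}
Take an assignment instance with optimum $T^*$ and an integer $T\ge1$. Put
$Z=2n$, and give job $j$ the processing times
\[
 \bigl(Z^{l_j},\ p_j,\ Z^{m+1-r_j}\bigr).
\]
For $i=1,\dots,m$, \emph{round} $i$ consists of a window of length $nZ^i$ on
$M_1$, then a window of length $T$ on $M_2$, and then a window of length
$nZ^{m+1-i}$ on $M_3$. Lay out the $3m$ windows in this order with unit gaps,
and let $D$ be the end of the last. All remaining time in $[0,D+1]$ is covered
by non-resumable intervals. The instance has polynomial encoding length.

If $T\ge T^*$, take an optimal assignment and process the jobs of processor $i$
entirely in round $i$. They fit because $l_j\le i\le r_j$. Hence $\OPT\le D$.

Conversely, consider a schedule at speed $\sigma<2$ with makespan at most $D$.
In round $i$, machine $M_1$ does less than $Z^{i+1}$ units of work and $M_3$
does less than $Z^{m+2-i}$. The first operation of $j$ is therefore in round
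$l_j$ or later, and its third is in round $r_j$ or earlier. Its second operation
lies in a round $i$ with $l_j\le i\le r_j$. Assigning $j$ to processor $i$
gives a feasible assignment of value at most $\sigma T$.

A speed-$\sigma$ algorithm thus either yields an assignment of value at most
$\sigma T$ or, by returning a makespan above $D$, shows that $T<T^*$. Binary
search over $T$ gives a $\sigma$-approximation for the assignment problem.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The difference between two and three machines comes from the direction in which
spare time can be used. On the first machine, spare time helps every job that
is due later. On the last machine, it helps every job that was released
earlier. This makes both granularities monotone and allows
\eqref{eq:round-x} to change phase only once. A middle machine is constrained
from both sides, so its spare time may be useless to most jobs.

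With two machines, the highest levels receive no dummies and are counted
exactly. Theorem~\ref{thm:w1} shows that a bounded number of such levels already
carries a $\mathrm W[1]$-hard problem. The exponent in Theorem~\ref{thm:main}
is nevertheless far larger than this argument requires, and the algorithm is
not practical. A fast algorithm with a moderate constant speed would be useful.

Three other questions are left open. We do not know whether there is a speed
scheme for permutation schedules when both machines have non-resumable
intervals, since Lemma~\ref{lem:blocks} rearranges the machines independently.
Semi-resumable intervals are not covered. Finally, Theorem~\ref{thm:three} uses
non-resumability on the middle machine and does not settle the case of three
machines with only resumable intervals.

\section{Conclusion}
\label{sec:conclusion}

For every fixed $\varepsilon>0$, speed $1+\varepsilon$ suffices to match the
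optimal makespan of a two-machine flow shop in polynomial time, whatever the
number and position of its resumable and non-resumable intervals. Unless
$\mathrm{FPT}=\mathrm W[1]$, the scheme cannot be made efficient. Unless
$\mathrm P=\mathrm{NP}$, it cannot be extended to three machines.

\end{document}
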